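# Activized Learning Beyond Uniform Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal activizer turns every passive learning algorithm into an active one that needs asymptotically fewer labels on every nontrivial distribution. For VC classes, universal activizers are known to exist when there is no noise and when all labels are flipped at the same rate. It has been open whether they exist under broader noise models, and in particular under bounded noise.

We answer both questions. (1) Every VC class has a universal activizer under class-conditional noise. The same holds, for noise rates bounded away from $0$ and $\frac12$, under every smooth parametric noise model and under the nonparametric model of all entire functions on an interval. (2) Linear separators in the plane have no universal activizer under bounded noise, even if the noise rate is real-analytic and arbitrarily close to a constant. Both results come from one quantitative statement. If the noise rate can be approximated to accuracy $R^{-r}$ with $r$ parameters, then a factor of order $R^4$ in labels can be saved against every passive learner, and in general no more.

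## 1 Introduction

How many labels can a learner save by choosing which examples get labeled? The most demanding form of this question fixes an arbitrary passive algorithm and asks for an active algorithm that beats it on *each* distribution. Building on Balcan et al. (2010), Hanneke (2012) showed that this is possible in the realizable case. For every VC class there is a single procedure that takes a passive algorithm as a black box and reduces its label complexity by an unbounded factor on every nontrivial distribution. Such a procedure is called a *universal activizer*.

Much less is known when the labels are noisy. Hanneke (2012) showed that universal activizers need not exist under unrestricted noise, and asked which restricted noise models admit them. Yang and Hanneke (2013) proved that they exist under *uniform* classification noise, where every label is flipped with the same probability. To our knowledge this is still the only positive result with noise. It has remained open whether a substantially broader model admits universal activizers, and in particular whether *bounded* noise does. In that model the flip probability is an arbitrary function of the instance that stays away from $\frac12$ (Massart and Nédélec, 2006).

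**Why non-uniform noise is different.** Consider a hospital that pays radiologists to annotate scans. They overlook lesions more often than they invent them, and they make more errors on blurred images than on sharp ones. The hospital already has a passive learning method tuned to such annotations, and it would like the same accuracy from far fewer labels.

Most *clean* labels can be inferred without asking for them. But the passive method was never promised to work on clean labels. It may even use the pattern of errors as evidence about the target. A black-box procedure must therefore put the noise back. To imitate $N$ noisy labels, it seems to need the noise rate to the precision that $N$ labels provide, and its whole purpose is to request $o(N)$ labels.

**Lists of imitations.** The way out is to produce many imitations, run the passive algorithm on each, and compare the resulting classifiers by requesting labels where they disagree. A budget of $n$ labels pays for nearly $n$ comparisons. The question then becomes how long the list must be. We show that this is governed by the exponential rate at which the noise can be approximated by finitely many parameters.

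### 1.1 Main results

We write $\eta(x,y)$ for the probability that an instance $x$ with clean label $y$ receives the wrong label. We call $\eta$ a *noise function* and always assume $\sup\eta<\frac12$. We say that $\eta$ has *floor* $b>0$ if, for each label $y$, the function $\eta(\cdot,y)$ is either identically $0$ or everywhere at least $b$.

**Definition 1.1.** An *approximation scheme* is a sequence $\Phi=(\Phi_r)_{r\ge1}$, where $\Phi_r$ is a nonempty collection of at most $2^r$ linear spaces of functions of $(x,y)$, each of dimension at most $r$. Let
$$\mathrm{dist}_r(\eta)=\min_{F\in\Phi_r}\ \inf_{\phi\in F}\|\eta-\phi\|_\infty .$$
The *radius* of $\eta$ is $\liminf_{r\to\infty}\mathrm{dist}_r(\eta)^{-1/r}\in[1,\infty]$.

The name comes from polynomial approximation on an interval. There the radius exceeds $1$ exactly for real-analytic functions, and it is infinite exactly for entire functions. Every smooth parametric family has infinite radius for a suitable scheme (Appendix A). This includes logistic noise with bounded features in any dimension.

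Our first result says where universal activizers exist.

**Theorem 1.2 (Activizers, informal).**

1. For every VC class and every approximation scheme, there is a universal activizer for the noise functions of infinite radius and positive floor. This covers all class-conditional noise. Subject to a positive floor, it also covers every smooth parametric model and the model of all entire functions on an interval.
2. Linear separators in the plane have no universal activizer under bounded noise. This remains true for real-analytic noise functions of any prescribed finite radius that are arbitrarily close to the constant $\frac14$.

When the radius is finite, one can still ask for a constant-factor saving. We say that a procedure has *speed-up* $L$ if it asymptotically divides the label complexity of every passive algorithm by $L$. Section 3 makes this precise.

**Theorem 1.3 (Speed-up, informal).** Consider noise functions of radius at least $R$, where $R$ is large.

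1. For every VC class and every approximation scheme, speed-up $\Omega(bR^4)$ is achievable when the floor is $b$.
2. For linear separators in the plane, cosine approximation and floor $\frac18$, every achievable speed-up is $O(R^4)$.

The hidden constants are universal.

The upper bound assumes nothing about the marginal distribution. The lower bound uses one fixed marginal, so it also applies to active learners that know it.

## 2 Related Works

**Activized learning.** Balcan et al. (2010) proved that active learning improves on any passive algorithm in the realizable case when the marginal is known. Hanneke (2012) removed the dependence on the marginal by inferring labels from the probabilities of shattered tuples, and Lemma 4.2 is a version of his argument. Our learner follows the outline of Yang and Hanneke (2013): infer clean labels, add simulated flips, and select by pairwise comparisons. Their noise has one parameter. The new ingredient in our upper bound is Lemma 4.4, which handles a number of parameters proportional to $\log n$ with fewer than $n$ candidates.

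On the negative side, the idea that a passive learner can read the target off the noise rate is from Hanneke (2012). In his example the noise rate tends to $\frac12$ at the decision boundary, which makes it expensive to check a proposed target. Under bounded noise such checks are cheap, so the noise has to carry much more information. We combine a code built from trigonometric polynomials with a tree of the kind used by Balcan et al. (2010).

**Other comparisons of active and passive learning.** Hanneke and Yang (2015) and Hanneke (2025) compare minimax label complexities under noise. Hanneke et al. (2024) determine the universal rates of realizable active learning. These results compare the best guarantees over a family of distributions. An activizer has to compete with a given algorithm on a given distribution, where that algorithm may do far better than any such guarantee.

**Enlarging a sample.** Sample amplification (Axelrod et al., 2020) asks for one enlarged sample that is close in total variation to a true sample. We enlarge by an arbitrary constant factor, but we output a list and need only one member to be useful. We choose the labels to request by leverage-score sampling, as in active regression (Drineas et al., 2006; Chen and Price, 2019). Approximation by finite collections of subspaces goes back to Temlyakov (1998).

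## 3 Preliminaries

Let $\mathcal X$ be the instance space, let $\mathcal Y=\{0,1\}$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have VC dimension $d<\infty$. Measurability is discussed in Appendix B.

A distribution $D=(P,f,\eta)$ is given by a marginal $P$, a target $f\in\mathcal H$ and a noise function $\eta$ with $\beta=\sup\eta<\frac12$. It draws $X\sim P$ and flips the label $f(X)$ with probability $\eta(X,f(X))$. The error of a classifier $g$ is $\mathrm{er}_D(g)=\Pr[g(X)\ne Y]$. Its *excess error* $\mathcal E_D(g)=\mathrm{er}_D(g)-\mathrm{er}_D(f)$ satisfies
$$(1-2\beta)\,P(g\ne f)\le\mathcal E_D(g)\le P(g\ne f).\tag{1}$$
For fixed $\mathcal H$ and $\Phi$, let $\mathbb D(R,b)$ be the set of all $(P,f,\eta)$ such that $\eta$ has radius at least $R$ and floor $b$.

A *passive learner* receives $n$ i.i.d. labeled examples. An *active learner* receives a budget $n$ and the instances of an infinite i.i.d. sequence, and adaptively requests at most $n$ of their labels. Both may be randomized and may output any classifier. We write $\mathcal E(\mathcal A,D,n)$ for the expected excess error of a learner $\mathcal A$. A *meta-algorithm* is an active learner that takes a passive learner as an additional input.

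A learner $\mathcal A$ *achieves label complexity* $\Lambda$ if $\mathcal E(\mathcal A,D,n)\le\varepsilon$ whenever $n\ge\Lambda(\varepsilon,D)$. A distribution $D$ is *nontrivial* for $\Lambda$ if $\Lambda(\varepsilon,D)$ is finite for all $\varepsilon>0$ and $\Lambda(\varepsilon,D)/\ln^k(1/\varepsilon)\to\infty$ as $\varepsilon\to0$, for every $k$.

**Definition 3.1.** Let $L\in[1,\infty]$. A meta-algorithm has *speed-up* $L$ on a set $\mathbb D$ of distributions if the following holds for every passive learner and every label complexity $\Lambda_p$ that it achieves. The resulting active learner achieves a label complexity $\Lambda_a$ such that, for every $D\in\mathbb D$ that is nontrivial for $\Lambda_p$, there is a constant $c\ge1$ with
$$\limsup_{\varepsilon\to0}\frac{\Lambda_a(c\varepsilon,D)}{\Lambda_p(\varepsilon,D)}\le\frac1L .$$
A *universal activizer* is a meta-algorithm with speed-up $\infty$.

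The case $L=\infty$ is the definition of Hanneke (2012).

For a class $V$, let $\mathrm{SH}(V,k)\subseteq\mathcal X^k$ be the set of $k$-tuples that $V$ shatters. The empty tuple is shattered exactly when $V$ is nonempty. Let $V_{x,y}=\{h\in V:h(x)=y\}$. For a vector $v$, we write $\|v\|$ for its Euclidean norm and $v_I$ for its restriction to the coordinates in $I$. For $u\in[0,1]^T$, let $Q_u$ be the law of independent bits with means $u_i$.

We use three standard facts. First, in dimension at most $r$, a ball of radius $\rho$ has a $\delta$-net of size at most $(1+2\rho/\delta)^r$. In particular, there are at most $5^r$ unit vectors $w$ such that every vector $v$ satisfies $\|v\|\le2\max_w\langle w,v\rangle$. Second,
$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le\frac{(p-q)^2}{q(1-q)}.\tag{2}$$
Third, by data processing, any two distributions $Q,Q'$ and any event $E$ satisfy
$$Q(E)\ln\frac1{Q'(E)}\le\mathrm{KL}(Q\|Q')+\ln2.\tag{3}$$

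## 4 Upper Bound

**Theorem 4.1.** Let $\mathcal H$ have finite VC dimension and let $\Phi$ be an approximation scheme.

1. If $L\ge1$ is an integer, $0<b<\frac12$ and $R^4\ge10^7L/b$, then some meta-algorithm has speed-up $L$ on $\mathbb D(R,b)$.
2. There is a universal activizer on $\bigcup_{b>0}\mathbb D(\infty,b)$.

**Idea.** We take $Ln$ unlabeled points, infer almost all of their clean labels, and request the labels of the remaining points. We then estimate an $r$-parameter approximation of the noise. This estimate is about $\sqrt L$ times less precise than one based on all $Ln$ labels, which leaves about $L^{r/2}$ possibilities.

The difficulty is that the passive learner may fail with a tiny probability $e^{-t}$, and we must match this. Our confidence ball then has radius proportional to $\sqrt t$, and a net at a fixed scale is too large. However, a learner that fails with probability $e^{-t}$ also tolerates an error of order $\sqrt t$ in the noise vector. So the scale of the net can grow with the ball, and its size does not depend on $t$.

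### 4.1 The learner

Fix $L$, $b$ and a passive learner $\mathcal A$. Let
$$K=700\sqrt{L/b},\qquad a=\frac{\ln2}{5\ln(4K)} .$$
For budget $n$, let
$$N=Ln,\qquad m=\lfloor n/4\rfloor,\qquad r=\left\lfloor\frac{\ln n}{\ln(4K)}\right\rfloor,\qquad \bar t=\lfloor2^{r/4}\rfloor .$$
Then $\frac12n^{5a}\le2^r\le n^{5a}\le n^{1/10}$. In this section, "for large $n$" means beyond a threshold that may depend on $D,\mathcal H,\Phi,L$ and $b$. The learner $\mathcal B_{L,b}$ has six steps.

1. *Partial classifiers.* Request the labels of $m$ points. Let $V$ be the set of concepts whose empirical error on them is within $m^{-1/4}$ of the minimum. For each $k\in\{0,\dots,d\}$, take $n$ fresh unlabeled $k$-tuples, and let $\hat q_k(x,y)$ be the fraction of them that $V_{x,y}$ shatters. Set $\hat f_k(x)=y$ if $\hat q_k(x,y)>2\hat q_k(x,1-y)$. If neither label qualifies, $\hat f_k$ *abstains* at $x$.

2. *Abstentions.* Take fresh points $X_1,\dots,X_N$, with hidden labels $Y_1,\dots,Y_N$. Call $k$ *live* if $\hat f_k$ abstains on at most $n/(4(d+1))$ of these points. For each live $k$, request the labels of the points where $\hat f_k$ abstains.

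3. *Measuring the noise.* A *guess* is a triple $(k,J,F)$ with $k$ live, $J\subseteq\mathcal Y$ and $F\in\Phi_r$. It defines
$$T=\{i\le N:\hat f_k(X_i)\in J\},\qquad U=\{(\phi(X_i,\hat f_k(X_i)))_{i\in T}:\phi\in F\}.$$
Regard $U$ as a subspace of $\mathbb R^N$ by padding with zeros. Take the first set $I\subseteq[N]$, in a fixed order, such that $|I|\le n/4$ and, for every guess,
$$\|v\|^2\le24L\,\|v_I\|^2\quad\text{for all }v\in U.\tag{4}$$
Request the labels in $I$.

4. *Lists.* For each guess, let $W_i=Y_i\oplus\hat f_k(X_i)$ for $i\in T$. Let $\hat u$ minimize $\sum_{i\in I\cap T}(W_i-v_i)^2$ over $v\in U$. For each $t\in[\bar t]$, take a net at scale $\frac18\sqrt{b(r+t)}$ of the ball in $U$ with center $\hat u$ and radius $15\sqrt{L(r+t)}$. For each net point, clip its coordinates in $T$ to $[b,\frac12]$ to get a vector $v$, and draw $\lceil e^r\bar t\rceil$ independent patterns from $Q_v$. These patterns form the list $\mathcal L\subseteq\{0,1\}^T$ of the guess.

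5. *Candidates.* For each guess and each $w\in\mathcal L$, form a sample $S(w)$ on $X_1,\dots,X_N$. The label of $X_i$ is $Y_i$ if $\hat f_k$ abstains there, $\hat f_k(X_i)\oplus w_i$ if $i\in T$, and $\hat f_k(X_i)$ otherwise. Run $\mathcal A$ on every $S(w)$, with the same internal randomness in all runs.

6. *Tournament.* Output the winner of a balanced knockout tournament among the resulting classifiers. A match between $g$ and $g'$ scans $3^n$ fresh points and requests the labels of the first $\lfloor n^a/4\rfloor$ points on which they disagree. The classifier with fewer mistakes wins. If there is a tie, or there are too few such points, $g$ wins.

Each net has at most $(241\sqrt{L/b})^r$ points, so each list has at most $2\bar t^{\,2}K^r$ patterns. There are at most $4(d+1)2^r$ guesses, and $K^r\le n4^{-r}$. For large $n$, the number of candidates is therefore at most
$$8(d+1)\,n\,2^{-r/2}\le n^{1-a}.\tag{5}$$
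The learner stops and outputs the constant $0$ if $r=0$, if no $k$ is live, if no set $I$ exists, or if there are more than $n^{1-a}$ candidates. Steps 1, 2, 3 and 6 each request at most $n/4$ labels, so the budget is respected.

### 4.2 Most clean labels can be inferred

The first lemma adapts the shattering argument of Hanneke (2012). We prove it in the form that we need.

**Lemma 4.2.** For every $D=(P,f,\eta)$ there is $k\in\{0,\dots,d\}$ with the following property. For large $n$, with probability at least $1-2e^{-n^{1/3}}$, the index $k$ is live and $\hat f_k(X_i)=f(X_i)$ for every $i\le N$ at which $\hat f_k$ does not abstain.

*Proof.* Let $B(\rho)=\{h\in\mathcal H:P(h\ne f)\le\rho\}$ and $\Delta_j(\rho)=P^j(\mathrm{SH}(B(\rho),j))$. Let $\Delta_j$ be the decreasing limit of $\Delta_j(\rho)$ as $\rho\downarrow0$. Since $\Delta_0=1$ and $\Delta_{d+1}=0$, there is $k\le d$ with $\Delta:=\Delta_k>0$ and $\Delta_{k+1}=0$.

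**The class $V$ lies between two small balls.** By the VC inequality (Devroye et al., 1996, Theorem 12.5), all empirical errors in Step 1 are within $m^{-1/4}/4$ of the true errors, except with probability $8(m+1)^de^{-\sqrt m/512}$. This is at most $e^{-n^{1/3}}$ for large $n$. Outside this event, (1) gives
$$B(\rho_1)\subseteq V\subseteq B(\rho_2),\qquad\rho_1=\frac{m^{-1/4}}2,\qquad\rho_2=\frac{2m^{-1/4}}{1-2\beta}.$$
Fix such a $V$ and let $q(x,y)=P^k(\mathrm{SH}(V_{x,y},k))$.

**The correct label has a high score.** The set $\bigcap_{\rho>0}\mathrm{SH}(B(\rho),k)$ has mass $\Delta$. Let $Z$ be a tuple in this set. For every $0<\rho\le\rho_1$, it is shattered by $2^k$ members of $B(\rho)\subseteq V$. These members all agree with $f$ outside a set of mass at most $2^k\rho$. Letting $\rho\to0$ shows that $V_{x,f(x)}$ shatters $Z$ for almost every $x$. By Fubini's theorem,
$$q(x,f(x))\ge\Delta\quad\text{for almost every }x.$$

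**The wrong label usually has a low score.** If both $V_{x,0}$ and $V_{x,1}$ shatter $Z$, then $V$ shatters $(Z,x)$. Hence
$$q(x,0)+q(x,1)\le P^k(\mathrm{SH}(V,k))+P^k\{Z:(Z,x)\in\mathrm{SH}(V,k+1)\}.$$
Averaging over $x$ gives
$$\mathbb E\,q(X,1-f(X))\le\Delta_k(\rho_2)-\Delta+\Delta_{k+1}(\rho_2).$$
The right side does not depend on $V$ and tends to $0$. Put $\kappa=1/(4(d+1))$, and call $x$ *doubtful* if $q(x,1-f(x))>\Delta/4$. For large $n$, Markov's inequality shows that the doubtful points have mass at most $\kappa/(2L)$. Also, for large $n$, we have $q(x,y)\le\Delta_k(\rho_2)\le9\Delta/8$ for all $x$ and $y$.

**The empirical scores are accurate.** By a Chernoff bound, at most $\kappa n$ of the $X_i$ are doubtful, except with probability $e^{-\kappa n/6}$. By Hoeffding's inequality, $|\hat q_k(X_i,y)-q(X_i,y)|\le\Delta/8$ for all $i$ and $y$, except with probability $4Ne^{-n\Delta^2/32}$.

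Suppose both conclusions hold. At every $X_i$, the correct label has empirical score at least $7\Delta/8$ and the wrong label at most $10\Delta/8$. So the wrong label is never predicted. If $X_i$ is not doubtful, the wrong label has empirical score at most $3\Delta/8$, so $\hat f_k$ does not abstain. Adding the three failure probabilities proves the lemma. ∎

### 4.3 A few coordinates control a subspace

The next lemma is a simple form of leverage-score sampling.

**Lemma 4.3.** Let $U^*\subseteq\mathbb R^{Ln}$ be a subspace of dimension at most $s$, where $s\ge1$ and $n\ge2304Ls^2$. There is a set $I$ with $|I|\le n/4$ such that $\|v\|^2\le24L\|v_I\|^2$ for all $v\in U^*$.

*Proof.* Let $w_1,\dots,w_{Ln}$ be the rows of a matrix whose columns are an orthonormal basis of $U^*$. Then $\sum_iw_iw_i^\top=\mathrm{Id}$ and $\sum_i\|w_i\|^2\le s$. Let $p=1/(12L)$, and call $i$ *heavy* if $\|w_i\|^2>p/(16s)$. There are at most $16s^2/p\le n/12$ heavy indices.

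Put every heavy index in $I$, and add each other index independently with probability $p$. The matrix $\Sigma=\sum_{i\in I}w_iw_i^\top$ satisfies $\mathbb E\Sigma\succeq p\,\mathrm{Id}$. In the Frobenius norm,
$$\mathbb E\|\Sigma-\mathbb E\Sigma\|_{\mathrm F}^2\le p\sum_{i\text{ not heavy}}\|w_i\|^4\le\frac{p^2}{16}.$$
By Markov's inequality, $\Sigma\succeq\frac p2\mathrm{Id}$ with probability at least $\frac34$. With probability at least $\frac12$, at most $2pLn=n/6$ indices are added. Some outcome has both properties. ∎

The sum of the spaces $U$ over all guesses has dimension at most $4(d+1)r2^r=O(n^{1/10}\ln n)$. So for large $n$, the set $I$ of Step 3 always exists.

### 4.4 A short list replaces the true flips

We now show that the best pattern on the list is about as good as a true noise pattern. This holds for any measure of quality, and the learner need not know which one is used.

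**Lemma 4.4.** Fix $T$, $I$ and a subspace $U\subseteq\mathbb R^T$ of dimension at most $r$ that satisfies (4). Suppose $r\ge64/b$. Let $u\in[b,\frac12]^T$ be within Euclidean distance $1$ of $U$. Let $W\sim Q_u$, and build $\mathcal L$ as in Step 4. Then every fixed function $\ell:\{0,1\}^T\to[0,1]$ satisfies
$$\mathbb E\min_{w\in\mathcal L}\ell(w)\le3\,\mathbb E\,\ell(W)+2e^{-\bar t}.$$

*Proof.* We show that every fixed $G\subseteq\{0,1\}^T$ satisfies
$$\Pr[\mathcal L\cap G=\emptyset]\le3Q_u(G^c)+2e^{-\bar t}.\tag{6}$$
The lemma follows by taking $G=\{w:\ell(w)\le z\}$ and integrating over $z\in[0,1]$.

The bound (6) is trivial if $Q_u(G^c)>1/e$. Otherwise, let $t$ be the largest element of $[\bar t]$ with $Q_u(G^c)\le e^{-t}$. Then $e^{-t}\le3Q_u(G^c)+e^{-\bar t}$.

**The ball at level $t$ reaches the truth.** Let $u^\circ\in U$ satisfy $\|u-u^\circ\|\le1$. Let $\Pi$ be the orthogonal projection onto $\{v_I:v\in U\}$, and let $\xi=(W-u)_I$. By Hoeffding's inequality, $\Pr[\langle w,\xi\rangle>z]\le e^{-2z^2}$ for every unit vector $w$ and every $z>0$. A union bound over $5^r$ unit vectors gives
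$$\Pr\big[\|\Pi\xi\|>2\sqrt{r+t}\,\big]\le5^re^{-2(r+t)}\le e^{-t}.$$
Since $\hat u_I=\Pi W_I$, we have $(\hat u-u^\circ)_I=\Pi\xi+\Pi(u-u^\circ)_I$. With probability at least $1-e^{-t}$, this vector has norm at most $3\sqrt{r+t}$. Then (4) gives $\|\hat u-u^\circ\|\le15\sqrt{L(r+t)}$. Condition on a value of $W$ for which this holds.

**One net point is close in divergence.** Some point of the net at level $t$ is within $\frac18\sqrt{b(r+t)}$ of $u^\circ$. Clipping does not increase its distance to $u$. So its clipped version $v$ satisfies $\|v-u\|^2\le b(r+t)/32+2$. All coordinates of $u$ and $v$ lie in $[b,\frac12]$, so (2) gives
$$\max\{\mathrm{KL}(Q_u\|Q_v),\,\mathrm{KL}(Q_v\|Q_u)\}\le\frac2b\|v-u\|^2\le\frac{r+t}{16}+\frac4b\le\frac{r+t}8 .$$

**This point gives $G$ mass at least $e^{-r}$.** We apply (3) in one of two directions, using $r\ge128$.

- If $t\ge r$, apply it to $G^c$ with $Q=Q_v$ and $Q'=Q_u$. This gives $t\,Q_v(G^c)\le t/4+\ln2$, so $Q_v(G)\ge\frac12$.
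- If $t<r$, apply it to $G$ with $Q=Q_u$ and $Q'=Q_v$. Since $Q_u(G)\ge\frac12$, this gives $\ln(1/Q_v(G))\le2(r/4+\ln2)\le r$.

In both cases, the $\lceil e^r\bar t\rceil$ draws from $Q_v$ all miss $G$ with probability at most $e^{-\bar t}$. Altogether, $\Pr[\mathcal L\cap G=\emptyset]\le e^{-t}+e^{-\bar t}$, which proves (6). ∎

### 4.5 The tournament loses a factor of two

**Lemma 4.5.** Let $0<a<1$, and run Step 6 on fixed classifiers $g_1,\dots,g_M$ with $M\le n^{1-a}$. For $n$ beyond a threshold that depends only on $a$ and $\beta$, the winner $\hat g$ satisfies
$$\mathbb E\,\mathcal E_D(\hat g)\le2\min_j\mathcal E_D(g_j)+e^{-n^{a/2}}.$$

*Proof.* Let $\alpha=1/\ln^2n$ and $s=\lfloor n^a/4\rfloor$. Call a match with winner $g$ and loser $g'$ *fair* if
$$\mathcal E_D(g)-\mathcal E_D(g')\le\alpha P(g\ne g')+2^{-n}.$$
A match with $P(g\ne g')\le2^{-n}$ is always fair. In any other match, a Chernoff bound shows that the scan finds $s$ points of disagreement, except with probability $e^{-n}$. On these points the differences of the two losses are i.i.d. signs with mean $(\mathcal E_D(g)-\mathcal E_D(g'))/P(g\ne g')$. By Hoeffding's inequality and a union bound, all matches are fair except with probability $n(e^{-n}+e^{-s\alpha^2/2})$.

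Let $\alpha'=\alpha/(1-2\beta)$, which is eventually at most $\frac13$. By (1) and the triangle inequality, $\alpha P(g\ne g')\le\alpha'(\mathcal E_D(g)+\mathcal E_D(g'))$. So the winner of a fair match satisfies
$$\mathcal E_D(g)\le(1+3\alpha')\min\{\mathcal E_D(g),\mathcal E_D(g')\}+2^{1-n}.$$
The path from the best candidate to the final has at most $\log_2n+1$ matches, and $(1+3\alpha')^{\log_2n+1}\to1$. If all matches are fair and $n$ is large, it follows that $\mathcal E_D(\hat g)\le2\min_j\mathcal E_D(g_j)+n2^{-n}$. Otherwise the excess error is at most $1$. The additive terms sum to at most $e^{-n^{a/2}}$ for large $n$. ∎

### 4.6 Proof of the upper bound

*Proof of Theorem 4.1.* Fix $D=(P,f,\eta)\in\mathbb D(R,b)$, where $R^4\ge10^7L/b$, and let $n$ be large.

**The correct guess.** Let $k$ be the index from Lemma 4.2, and let $\Omega$ be the event of that lemma. Let $J$ be the set of labels $y$ for which $\eta(\cdot,y)$ is not identically $0$. Let $F\in\Phi_r$ attain the minimum in $\mathrm{dist}_r(\eta)$.

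Condition on Step 1, on $X_1,\dots,X_N$, on the labels of the points where $\hat f_k$ abstains, and on the randomness of $\mathcal A$. Call this information $\mathcal C$. It determines whether $\Omega$ holds. On $\Omega$ it also determines $I$, the set $T$ and space $U$ of the guess $(k,J,F)$, and the function $\ell(w)=\mathcal E_D(\mathcal A(S(w)))$.

On $\Omega$, all inferred labels are correct, and the inferred points outside $T$ are free of noise. Hence $S(W)$ is almost surely the true sample $S=((X_i,Y_i))_{i\le N}$. Moreover, given $\mathcal C$, we have $W\sim Q_u$ with $u_i=\eta(X_i,f(X_i))\in[b,\frac12]$.

**The noise vector is close to $U$.** The assumption on $R$ gives $R^2>2800\sqrt{L/b}=4K$. Choose $R'$ with $\sqrt{4K}<R'<R$. For large $n$ we have $\mathrm{dist}_r(\eta)\le(R')^{-r}$. Since $N\le L(4K)^{r+1}$, the squared distance from $u$ to $U$ is at most
$$N\,\mathrm{dist}_r(\eta)^2\le4KL\left(\frac{4K}{(R')^2}\right)^r,$$
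which is at most $1$ for large $n$.

**Combine the lemmas.** On $\Omega$, Lemma 4.4 gives
$$\mathbb E\Big[\min_{w\in\mathcal L}\ell(w)\,\Big|\,\mathcal C\Big]\le3\,\mathbb E\big[\mathcal E_D(\mathcal A(S))\,\big|\,\mathcal C\big]+2e^{-\bar t}.$$
The tournament uses fresh data, so Lemma 4.5 applies by (5). Outside $\Omega$ we bound the excess error by $1$. Since $\bar t\ge n^a$ for large $n$, we obtain
$$\mathcal E(\mathcal B_{L,b},D,n)\le6\,\mathcal E(\mathcal A,D,Ln)+e^{-n^{a/3}}\quad\text{for all }n\ge n_0,\tag{7}$$
for some finite $n_0$.

**Speed-up $L$.** Suppose $\mathcal A$ achieves $\Lambda_p$. By (7), the expected excess error is at most $7\varepsilon$ whenever
$$n\ge\max\big\{n_0,\ \Lambda_p(\varepsilon,D)/L,\ \ln^{3/a}(1/\varepsilon)\big\}.$$
If $D$ is nontrivial, the first and third terms are $o(\Lambda_p(\varepsilon,D))$. This proves item 1.

**A universal activizer.** For $j=1,\dots,\lceil\ln n\rceil$, run $\mathcal B_{L,b}$ with $L=4^j$, $b=2^{-j-1}$ and budget $n_j=\lfloor n2^{-j-1}\rfloor$. Choose among the outputs by Step 6 with $a=\frac12$. This uses at most $n/2+n/4$ labels. For the finitely many $n$ with $\lceil\ln n\rceil\notin[1,\sqrt n]$, output the constant $0$.

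Let $\eta$ have infinite radius and positive floor. Then (7) applies to run $j$ for every sufficiently large fixed $j$. By Lemma 4.5, there is $a_j>0$ such that the final expected excess error is at most
$$12\,\mathcal E(\mathcal A,D,4^jn_j)+e^{-n^{a_j}}$$
for large $n$. We have $4^jn_j\ge\Lambda_p(\varepsilon,D)$ once $n\ge2^{1-j}\Lambda_p(\varepsilon,D)+2^{j+1}$. So for nontrivial $D$, the least label complexity $\Lambda_a$ of the combined learner satisfies
$$\limsup_{\varepsilon\to0}\frac{\Lambda_a(13\varepsilon,D)}{\Lambda_p(\varepsilon,D)}\le2^{1-j}.$$
The left side does not depend on $j$, so it is $0$. This proves item 2. ∎

## 5 Lower Bound

In this section $\mathcal X=\mathbb R^2$ and $\mathcal H$ is the class of halfplanes. We use the *cosine scheme*, in which $\Phi_r$ consists of the single space spanned by $\cos(j\pi x_1)$ for $0\le j<r$.

**Theorem 5.1.** Let $2\le R<\infty$ and $0<\zeta\le\frac18$, and let $L_0=\lceil2^{81}R^4\rceil$. There are a passive learner $\mathcal A$, with least label complexity $\Lambda_p$, and distributions $D_\theta\in\mathbb D(R,\frac18)$ with the following properties.

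1. All $D_\theta$ have the same marginal, have noise functions within $\zeta$ of $\frac14$, and are nontrivial for $\Lambda_p$.
2. For every active learner and every label complexity $\Lambda_a$ that it achieves, there is $\theta$ such that, for every $c\ge1$,
$$\limsup_{\varepsilon\to0}\frac{\Lambda_a(c\varepsilon,D_\theta)}{\Lambda_p(\varepsilon,D_\theta)}\ge\frac1{L_0}.$$

In particular, no meta-algorithm has speed-up greater than $L_0$ on $\mathbb D(R,\frac18)$.

**Idea.** The target is a branch of a tree. At depth $k$ there are more children than an active learner with budget $n_k$ can inspect. We write the name of the correct child into the noise function, using an error-correcting code of very small amplitude. A passive learner can decode it from $L_0n_k$ examples. With $n_k$ labels, an active learner cannot even narrow it down to a list that is short enough to inspect.

For this to work, no instance may be much more informative than a random one. So we need codewords whose supremum norms are within a constant factor of their typical size. We find them by the pigeonhole method of discrepancy theory (Beck, 1981; Spencer, 1985).

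**Lemma 5.2 (A flat code).** For every integer $r\ge1$ and every real $q\ge1$, there are at least $q^r$ functions of the form $\psi(z)=\sum_{j=1}^rc_j\cos(j\pi z)$ with $\|\psi\|_\infty\le1$, whose coefficient vectors are at pairwise distance at least $2^{-26}/q$.

*Proof.* Take a maximal subset of the unit ball of $\mathbb R^r$ with pairwise distances at least $2^{-24}/q$. By comparing volumes, it has at least $(2^{24}q)^r$ elements. For each element $c$, evaluate its function $\psi_c$ at the points $z_i=i/(4r)$, $1\le i\le8r$. Discrete orthogonality gives $\sum_i\psi_c(z_i)^2=4r\|c\|^2$, so $\sum_i|\psi_c(z_i)|\le8r$.

Round each value toward zero. The result is a vector in $\mathbb Z^{8r}$ of $\ell_1$-norm at most $8r$, and there are at most $2^{8r}\binom{16r}{8r}\le2^{24r}$ such vectors. So at least $q^r$ of the functions have the same rounded vector. Subtract one of these functions from all of them.

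Each difference $\psi$ has absolute value at most $2$ on the grid. Every real number is within $1/(8r)$ of the grid modulo $2$. Bernstein's inequality for trigonometric polynomials states that $\|\psi'\|_\infty\le\pi r\|\psi\|_\infty$. Hence $\|\psi\|_\infty\le2+\frac\pi8\|\psi\|_\infty$, so $\|\psi\|_\infty\le4$. Dividing by $4$ proves the lemma. ∎

*Proof of Theorem 5.1.*

**Parameters.** For positive integers $r_1<r_2<\cdots$, let
$$n_k=\lceil R^{2r_k}\rceil,\qquad N_k=L_0n_k,\qquad M_k=2^{6r_k}(n_k+1),$$
$$\gamma_k=\sqrt{\frac{r_k}{10n_k}},\qquad\delta_k=\frac{\gamma_k}{2^{33}R^2},\qquad p_k=\frac{2^{-k-1}}{M_1\cdots M_k}.$$
As $r_k\to\infty$, we have $n_k\to\infty$ and $\gamma_k\to0$. So we can choose the $r_k$ one at a time such that, for all $k$,
$$\sum_j\gamma_j\le\zeta,\qquad\sum_{j>k}\gamma_j\le\frac{\delta_k}8,\qquad n_k\ge2^{k+1}M_1\cdots M_{k-1},\qquad n_{k+1}\ge n_k^2.\tag{8}$$
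Since $R\ge2$, we have $M_k\le2n_k^4$. Together with the definitions, this gives
$$p_k\ge\frac1{2n_k^5},\qquad\sqrt{r_k}\,\delta_k\le1,\qquad N_k\delta_k^2\ge2304\,r_k.\tag{9}$$
Also $M_k\le(2^7R^2)^{r_k}$. Lemma 5.2, scaled by $\gamma_k$, therefore gives functions $\psi_{k,1},\dots,\psi_{k,M_k}$ with frequencies in $[r_k]$. They have supremum norm at most $\gamma_k$, and their coefficient vectors are at pairwise distance at least $\delta_k$.

**Construction.** Consider the tree whose nodes at depth $k\ge1$ are the sequences in $[M_1]\times\cdots\times[M_k]$. Assign to each node $v$ a nondegenerate interval $[l_v,h_v]\subseteq[0,1]$, so that siblings have disjoint intervals lying strictly inside the interval of their parent. Represent $v$ by the point $x_v=(l_v+h_v,\ l_vh_v)$. Distinct nodes give distinct points.

For a branch $\theta=(\theta_1,\theta_2,\dots)$, let $z_\theta=\sup_kl_{\theta_{\le k}}$, and define the halfplane
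$$f_\theta(x)=\mathbb 1\big[z_\theta^2-z_\theta x_1+x_2\le0\big].$$
At $x_v$ the condition reads $(z_\theta-l_v)(z_\theta-h_v)\le0$. So $f_\theta(x_v)=1$ exactly when $v$ lies on the branch. On the segment $\Gamma=[0,1]\times\{2\}$, which contains no $x_v$, every $f_\theta$ is $0$.

The marginal $P$ spreads mass $\frac12$ uniformly over $\Gamma$ and gives mass $p_k$ to each node of depth $k$. Let $D_\theta=(P,f_\theta,\eta_\theta)$, where
$$\eta_\theta(x,y)=\frac14+\sum_k\psi_{k,\theta_k}(x_1).$$
By (8), $\eta_\theta$ is within $\zeta$ of $\frac14$, so its values lie in $[\frac18,\frac38]$. Moreover,
$$\mathrm{dist}_r(\eta_\theta)\le\sum_{k:\,r_k\ge r}\gamma_k\le\sum_{j\ge r}\sqrt j\,R^{-j},$$
so its radius is at least $R$.

**The passive learner.** Suppose $\mathcal A$ receives $N$ examples, where $N_k\le N<N_{k+1}$. Take $k=0$ if $N<N_1$. For $1\le j\le r_k$, it computes
$$\hat c_j=\frac4N\sum_{i=1}^N\mathbb 1[X_i\in\Gamma]\,Y_i\cos(j\pi X_{i,1}).$$
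This is an unbiased estimate of the $j$th cosine coefficient $c_j$ of $\eta_\theta$.

It then decodes $\hat\theta_1,\dots,\hat\theta_k$ in order. To find $\hat\theta_i$, it subtracts the coefficients of $\sum_{j<i}\psi_{j,\hat\theta_j}$ from $(\hat c_1,\dots,\hat c_{r_i})$, and picks the $s$ for which $\psi_{i,s}$ has the nearest coefficient vector. Its output is $1$ on the $k$ decoded nodes and on $[0,N^{-6}]\times\{2\}$, and $0$ elsewhere.

The deliberate error on $\Gamma$ makes the excess error at least $N^{-6}/8$. Hence $\Lambda_p(\varepsilon,D_\theta)\ge(8\varepsilon)^{-1/6}$.

**The passive learner decodes the branch.** Fix $i\le k$, and let $E_i$ be the event that the first $r_i$ coordinates of $\hat c-c$ have norm greater than $\delta_i/4$. For a unit vector $w\in\mathbb R^{r_i}$, the variable $\sum_jw_j\hat c_j$ is an average of $N$ i.i.d. terms. Each has second moment at most $4$ and absolute value at most $4\sqrt{r_i}$. Apply Bernstein's concentration inequality with deviation $\delta_i/8$, and take a union bound over $5^{r_i}$ unit vectors. By (9),
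$$\Pr[E_i]\le5^{r_i}\exp\left(-\frac{N\delta_i^2}{576}\right)\le\exp\left(-\frac{2r_iN}{N_i}\right).$$
This is at most $e^{-\sqrt{n_k}}$ for $i<k$, by (8), and at most $e^{-2r_k}$ for $i=k$.

By (8) and Bessel's inequality, the levels after $i$ contribute a coefficient vector of norm at most $\sqrt2\,\delta_i/8<\delta_i/4$. So if the earlier symbols are correct and $E_i$ does not occur, the vector being decoded is at distance less than $\delta_i/2$ from the correct codeword. In that case $\hat\theta_i=\theta_i$. It follows that
$$\mathcal E(\mathcal A,D_\theta,N)\le ke^{-\sqrt{n_k}}+2p_ke^{-2r_k}+\sum_{j>k}p_j+n_k^{-6}.$$
Each term is $o(p_k)$, by (9) and because $\sum_{j>k}p_j\le p_k/M_{k+1}$. Since $p_k$ is decreasing, we conclude that
$$\varepsilon_k:=\sup_\theta\ \sup_{N\ge N_k}\mathcal E(\mathcal A,D_\theta,N)=o(p_k).\tag{10}$$
In particular, $\Lambda_p(\varepsilon_k,D_\theta)\le N_k$. So $\Lambda_p(\cdot,D_\theta)$ is finite, which completes item 1.

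**An active learner can test only a short list.** Fix an active learner $\mathcal B$ and run it with budget $n_k$. Fix all coordinates of $\theta$ except $s=\theta_k$, and write $D_s$ for the resulting distribution. The *subtree of $s$* consists of the node $(\theta_{<k},s)$ and its descendants.

Define a random set $\mathcal S\subseteq[M_k]$ as follows. It contains every $s'$ for which the learner requests a label in the subtree of $s'$. If the output classifier is $1$ on exactly one child of $\theta_{<k}$, then $\mathcal S$ also contains the index of that child. Thus $|\mathcal S|\le n_k+1$. If $s\notin\mathcal S$, the output is wrong on some node of depth $k$, so by (1) its excess error is at least $p_k/4$.

Let $D_s'$ have the same marginal and noise as $D_s$, but clean label $0$ on all nodes of depth at least $k$. The two distributions differ only on the subtree of $s$. We can therefore couple the two runs so that they coincide until the first request in that subtree. Such a request puts $s$ into $\mathcal S$ in both runs. Hence
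$$\Pr_{D_s}[s\in\mathcal S]=\Pr_{D_s'}[s\in\mathcal S].$$

**The list often misses the correct child.** Let $D_0$ be $D_s'$ with the term $\psi_{k,s}$ removed from the noise. It does not depend on $s$. Consider the transcript of a run, which consists of the learner's randomness, the instance sequence and the requested labels.

The first two parts have the same law under $D_s'$ and $D_0$. At every instance, the two flip probabilities lie in $[\frac18,\frac38]$ and differ by at most $\gamma_k$. By (2) and the chain rule, the divergence between the two transcript laws is at most $10n_k\gamma_k^2=r_k$.

Now draw $s$ uniformly. Let $Q$ be the joint law of $s$ and the transcript under $D_s'$, and let $Q'$ be their joint law under $D_0$. Then $\mathrm{KL}(Q\|Q')\le r_k$. Under $Q'$, the set $\mathcal S$ is independent of $s$, so $Q'(s\in\mathcal S)\le(n_k+1)/M_k=2^{-6r_k}$. By (3),
$$Q(s\in\mathcal S)\le\frac{r_k+\ln2}{6r_k\ln2}\le\frac12 .$$

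**One branch is hard infinitely often.** Let $g_k(\theta)$ be the probability under $D_\theta$ that $\theta_k\notin\mathcal S$. Draw the coordinates of $\theta$ independently and uniformly. We have shown that $\mathbb E\,g_k(\theta)\ge\frac12$ for every $k$. Since $g_k\le1$, the reverse Fatou lemma gives a branch $\theta$ with $\limsup_kg_k(\theta)\ge\frac12$. For this branch,
$$\mathcal E(\mathcal B,D_\theta,n_k)\ge\frac{p_k}{16}\quad\text{for infinitely many }k.$$
Fix any $c\ge1$. By (10), $c\varepsilon_k<p_k/16$ for all large $k$. So for infinitely many $k$,
$$\Lambda_a(c\varepsilon_k,D_\theta)>n_k\ge\frac{\Lambda_p(\varepsilon_k,D_\theta)}{L_0}.$$
The $\varepsilon_k$ are positive and tend to $0$, which proves item 2. ∎

## 6 Conclusion

We determined how regular label noise must be for active learning to improve on every passive algorithm, when regularity is measured by the rate of approximation. Noise that can be approximated faster than exponentially admits a universal activizer for every VC class. Noise that can be approximated at rate $R^{-r}$ admits a speed-up of order $R^4$, and for halfplanes this is optimal up to a constant factor. In particular, the theorem of Yang and Hanneke (2013) extends to class-conditional noise and to smooth parametric noise, but not to bounded noise.

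Our upper bound requires a positive floor, which Lemma 4.4 uses to control the divergence in both directions. It does not cover noise rates that come arbitrarily close to $0$ without vanishing on an entire class, and we do not know whether the threshold is the same there. The lower bound concerns one concept class and one scheme. Finding the best speed-up for each individual class remains open.

## Appendix A. Noise models of infinite radius

Call a family of real functions $\{\eta_w:w\in\mathbb R^p\}$ *smooth* if two conditions hold. The map $w\mapsto\eta_w(x,y)$ is infinitely differentiable. Each of its partial derivatives is bounded uniformly over all $(x,y)$ and over $w$ in any compact set. The corresponding noise model consists of the members of the family that are noise functions. The parameter $w$ need not be identifiable.

**Proposition A.1.** For every smooth family there is an approximation scheme under which all of its members have infinite radius.

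*Proof.* List the partial derivatives with respect to $w$ by increasing order, starting with the function itself. Divide $[-r,r]^p$ into $\lfloor2^{r/p}\rfloor^p\le2^r$ equal cubes. For each cube, let $\Phi_r$ contain the span of the first $r$ derivatives at its center, viewed as functions of $(x,y)$.

Fix $w$ and an integer $j\ge1$. For large $r$, some center is within $O(r2^{-r/p})$ of $w$, and its space contains all derivatives of order less than $j$. Taylor's theorem gives $\mathrm{dist}_r(\eta_w)=O((r2^{-r/p})^j)$. So the radius is at least $2^{j/p}$, for every $j$. ∎

Class-conditional noise is the smooth family $\eta_w(x,y)=w_y$. Each of its noise functions has a positive floor, including those with $w_0=0$ or $w_1=0$. So Theorem 4.1 includes the realizable case and uniform noise. Another smooth family is
$$\eta_w(x,y)=\frac1{2\,(1+e^{\langle w,\varphi(x,y)\rangle})},$$
where $\varphi$ is a bounded feature map. All of its members are bounded away from $0$ and $\frac12$.

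The statements about analytic functions follow from two classical theorems of Bernstein (see DeVore and Lorentz, 1993).

- Under approximation by polynomials of degree less than $r$ on $[-1,1]$, a function has radius greater than $1$ if and only if it is real-analytic. It has infinite radius if and only if it extends to an entire function. Using a separate polynomial for each label doubles the dimension, which preserves infinite radius.
- Under the cosine scheme, an even $2$-periodic function of $x_1$ has radius at least $R>1$ if and only if it extends holomorphically to the strip $|\mathrm{Im}\,z|<(\ln R)/\pi$.

So for noise functions of the second kind with values in $[\frac18,\frac38]$, halfplanes have a universal activizer when the noise is entire. They have none when the noise is only required to be holomorphic in a fixed strip, however wide.

## Appendix B. Measurability

We take $\mathcal X$ to be a Polish space, and we assume that $\mathcal H$ is parametrized by a Polish space through a Borel evaluation map. Noise functions and the functions in an approximation scheme are Borel, and learners are universally measurable. The shattering events in Lemma 4.2 are then analytic sets, so their probabilities are defined and Fubini's theorem applies.

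The choices made by our learner are measurable. The set $I$ is the first suitable member of a finite list. Each net can be taken to be the image of a fixed Euclidean net under an orthonormal basis of $U$, obtained by the Gram–Schmidt procedure from a fixed basis of $F$.
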